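\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\done}{\hfill$\square$}

\title{A Short Proof of the Balancing Property for Dynamic Treatment Regimen Estimation with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precision medicine relies on dynamic treatment regimes (DTRs), rules that convert a patient's record into treatment decisions. For binary outcomes, Jiang, Wallace and Thompson (2022) estimate such rules with a weighted generalized linear model. Their main theorem says that weights obeying a balancing criterion make the estimated treatment effect approximately consistent, even when the treatment-free model is wrong. We give a short proof. We evaluate the estimating function at the true treatment effect and at a least squares approximation of the treatment-free function. At this point balance cancels the linear term exactly, and monotonicity places the estimator nearby. The only limit theorem needed is the law of large numbers. The proof gives an explicit error bound, which is small when the link is nearly linear and is quadratic in the misspecification. An example shows that this order is sharp.
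\end{abstract}

\section{Introduction}

In \emph{precision medicine}, the choice of treatment depends on what is known about the individual patient. A \emph{dynamic treatment regime} (DTR) prescribes this choice at each decision point. The best regime is determined by the \emph{blip function}, the effect of treatment given the patient's history \citep{robins}. The rest of the outcome model, called the \emph{treatment-free function}, is a nuisance, and an estimator should be protected against errors in modelling it.

For continuous outcomes, dynamic weighted ordinary least squares (dWOLS) obtains this protection from balancing weights \citep{wm}; \citet{review} survey its extensions. For logistic models, doubly robust estimating equations have been given by \citet{tan} and \citet{bian}, among others. \citet{gao} adjust the propensity score by the derivative of the inverse link, and obtain an estimator whose bias is quadratic in the errors of its nuisance estimates.

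\citet{jwt}, hereafter JWT, put this derivative into the regression weights. Their method, the dynamic weighted generalized linear model (dWGLM), rests on their Theorem 1: the adjusted weights give ``approximately consistent'' blip estimators, the inexactness coming from linearization of the inverse link. In a sequel on ordinal outcomes, \citet{jtw} explain that the phrase means that the estimating function has a small, quantifiable bias. The proof in JWT, the only one we know for binary outcomes, separates the two treatment arms and identifies the limit of the nuisance estimator in the control arm, using \citet{white} and a separate uniqueness proof. It then expands the equation of each arm and matches the expansions approximately.

Our observation is that the limit of the nuisance estimator is not needed. We work instead at a \emph{least squares} coefficient, for which the linear term vanishes in both arms at once. The bias of the estimating function then takes three lines to compute, with no asymptotic theory. One further inequality bounds the error of the estimator itself, a step that JWT leave informal. The ingredients are classical. The cancellation is the dWOLS argument of \citet{wm}, applied to working weights like those of iteratively reweighted least squares \citep{nw}. Trapping a root in a ball by concavity is a standard device \citep{fk}. The closest precedent we know for the quadratic rate is Proposition 1 of \citet{gao}, which concerns a different estimator.

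Section 2 states the theorem and its consequences, Section 3 works out two examples, and Section 4 discusses scope. Appendix A is the whole proof of the theorem, and Appendices B and C prove two corollaries.

\section{Methodology}

\subsection{Introductory notation and settings}

We observe $n$ independent copies of $(X,A,Y)$, where $X$ is a covariate vector, $A\in\{0,1\}$ is the treatment and $Y\in\{0,1\}$ is the outcome. The propensity score is $\pi(X)=\mathbb{P}(A=1\mid X)\in(0,1)$. We write $\E_n$ for the sample average, $|\cdot|$ for the Euclidean norm, $\lmin$ for the smallest eigenvalue, and $F=g^{-1}$ for the inverse of the link $g$. The true outcome model is
\begin{equation}\label{model}
\mathbb{P}(Y=1\mid A,X)=F(\eta),\qquad \eta=f(X^\beta)+A\,\psi^\top X^\psi .
\end{equation}
Here $X^\beta$ and $X^\psi$ are subvectors of $X$, the form of $f$ is arbitrary, and $\psi$ always denotes the true blip parameter. Let $Z=(X^\beta,AX^\psi)$, regarded as a column. As in Appendix A of JWT, the weighted GLM estimator $\hat\theta=(\hat\beta,\hat\psi)$ with weights $w=w(A,X)\ge0$ is the zero of
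\begin{equation}\label{ee}
U_n(\theta)=\E_n\big[wZ\{Y-F(\theta^\top Z)\}\big].
\end{equation}

We assume throughout that:
\begin{itemize}
\item[(A1)] $X^\psi$ is a subvector of $X^\beta$;
\item[(A2)] $F'$ is continuous, positive and bounded on $\mathbb{R}$;
\item[(A3)] $\E[w|Z|(1+|Z|+|f|)]<\infty$, and $\E[wZZ^\top]$ is nonsingular.
\end{itemize}
Condition (A1) is the heredity assumption of JWT. Condition (A2) holds for every link they list (logit, probit, complementary log-log, robit and identity), and these links also have bounded $F''$. Condition (A3) says that the expectations below exist and the regressors are not collinear.

\subsection{Balancing property}

Given $\theta^*=(\beta^*,\psi^*)$, put $\eta^*=\theta^{*\top}Z$ and $\kappa=\kappa(A,X)=F'(\eta^*)$. The balancing criterion of JWT is
\begin{equation}\label{bal}
(1-\pi(x))\,w(0,x)\,\kappa(0,x)=\pi(x)\,w(1,x)\,\kappa(1,x).
\end{equation}
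They take $\theta^*$ to be the population value of a preliminary fit,
\begin{equation}\label{pilot}
\E\big[w^dZ\{Y-F(\theta^{*\top}Z)\}\big]=0,
\end{equation}
where $w^d$ is a dWOLS weight, meaning that $(1-\pi(x))w^d(0,x)=\pi(x)w^d(1,x)$.\footnote{This is the definition in the text and algorithm of JWT. The equation printed in their theorem has $\psi^*$ in place of $\psi$ in the true mean of the treated arm, and is then always solved by $\psi^*=0$. Theorem \ref{main} allows any $\theta^*$, so it covers both readings.}

Let $\beta^\circ$ and $r$ be the coefficient and residual in the population least squares regression of $f$ on $X^\beta$ with weights $w\kappa$. They are defined by the linear equations
\begin{equation}\label{ls}
r=f(X^\beta)-\beta^{\circ\top}X^\beta,\qquad \E[w\kappa\, rX^\beta]=0,
\end{equation}
which are nonsingular by (A2) and (A3). Set $\theta^\circ=(\beta^\circ,\psi)$, so that $\theta^{\circ\top}Z=\eta-r$. The \emph{Taylor error} is
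\begin{equation}\label{T}
T=F(\eta)-F(\eta-r)-\kappa r=\int_{\eta-r}^{\eta}\{F'(t)-F'(\eta^*)\}\,dt .
\end{equation}
It is the error made in $F(\eta)-F(\eta-r)$ when $F$ is replaced by its tangent line at $\eta^*$. Finally, fix any radius $\rho>0$ and put
\[
\tau=\big|\E[wZT]\big|,\qquad k=\min_{|\theta-\theta^\circ|\le\rho}F'(\theta^\top Z),\qquad c=\lmin\big(\E[wkZZ^\top]\big).
\]
The numbers $\tau$ and $c$ do not depend on the sample, and $c>0$ because $k>0$.

\begin{theorem}[Balancing property]\label{main}
Suppose that model \eqref{model} holds and the weights satisfy \eqref{bal} for some $\theta^*$.
\begin{itemize}
\item[(i)] At the true blip parameter, the bias of the estimating function is due to the Taylor error alone:
\[
\E[U_n(\beta^\circ,\psi)]=\E[wZT].
\]
\item[(ii)] If $\tau/c<\rho$, then almost surely $U_n$ has exactly one zero for all large $n$, and
\[
\limsup_{n\to\infty}|\hat\psi-\psi|\le\tau/c .
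\]
\end{itemize}
\end{theorem}
\textbf{Proof of Theorem 1:} Given in Appendix \ref{A}.

\medskip
Part (i) is approximate consistency in the sense of \citet{jtw}, and part (ii) carries it over to the estimator. The condition in (ii) quantifies JWT's proviso that the Taylor error be small. Their argument appeals to two ways in which this can happen, and both can be read from the integral in \eqref{T}.

First, the inverse link may be nearly linear where the predictors vary. Suppose that $m\le F'\le(1+\varepsilon)m$ on an interval that almost surely contains $\eta$, $\eta^*$ and every $\theta^\top Z$ with $|\theta-\theta^\circ|\le\rho$. Then $|T|\le\varepsilon m|r|$ and $k\ge m$, so
\begin{equation}\label{flat}
\frac{\tau}{c}\le\varepsilon\,\frac{\E[w|Z||r|]}{\lmin(\E[wZZ^\top])}.
\end{equation}
For the identity link $\varepsilon=0$, and we recover the exact consistency of dWOLS.

Second, $f$ may be nearly linear. If it is exactly linear, then $r=T=0$ and the proof does not need \eqref{bal}, so $\hat\psi$ is consistent even with a wrong treatment model. In general, if $|F''|\le L$, then \eqref{T} gives
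\begin{equation}\label{quad}
|T|\le L\,|r|\,\big(|r|+|\eta-\eta^*|\big).
\end{equation}
With the choice \eqref{pilot} of $\theta^*$, both $r$ and $\eta-\eta^*$ are of the order of the misspecification.

\begin{corollary}[Second-order error]\label{second}
Let $F''$ be bounded. Fix the law of $(X,A)$, a constant $K$, and functions $0<\underline w\le\overline w$ of $(A,X)$ with $\E[\overline w(1+|Z|^3)]<\infty$. Write $\|V\|=(\E[\overline w|V|^3])^{1/3}$. There are constants $C,\Delta_0>0$, depending only on these choices and on $F$, with the following property. Suppose that \eqref{model}, \eqref{bal} and \eqref{pilot} hold, with $w$ and $w^d$ between $\underline w$ and $\overline w$. If $b$ is any vector with
\[
|(b,\psi)|\le K\qquad\text{and}\qquad \Delta:=\|f-b^\top X^\beta\|\le\Delta_0,
\]
then $\limsup_n|\hat\psi-\psi|\le C\Delta^2$ almost surely.
\end{corollary}
\textbf{Proof of Corollary 1:} Given in Appendix \ref{B}.

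\medskip
Taking $b=\beta^*$ gives a bound quadratic in $f-\beta^{*\top}X^\beta$, which is the form of the remainder in JWT. Neither $f$ nor the covariates need be bounded.

\subsection{Dynamic weighted generalized linear model}

In practice the weights are estimated. At a single stage, dWGLM proceeds as follows.
\begin{itemize}
\item \textbf{Step 1:} Fit a treatment model $\pi(x;\hat\alpha)$. Find the zero $\hat\theta^{old}$ of \eqref{ee} with weights $|A-\pi(X;\hat\alpha)|$.
\item \textbf{Step 2:} Form $\hat\kappa$ by substituting $\hat\theta^{old}$ for $\theta^*$. Find the zero $(\hat\beta,\hat\psi)$ of \eqref{ee} with weights $|A-\pi(X;\hat\alpha)|\,\hat\kappa(1-A,X)$.
\end{itemize}
The population versions of these weights are $w^d=|A-\pi(X)|$ and $w=w^d\,\kappa(1-A,X)$. The latter satisfies \eqref{bal}, since both sides equal $\pi(x)(1-\pi(x))\kappa(0,x)\kappa(1,x)$.

\begin{corollary}[Estimated weights]\label{plug}
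Suppose that $\E|Z|^2<\infty$ and that $\theta^*$ solves \eqref{pilot}. Suppose also that $\pi(x;\cdot)$ is continuous with values in $(0,1)$, that $\pi(x)=\pi(x;\alpha)$, and that $\hat\alpha\to\alpha$ almost surely. Then Theorem \ref{main}(ii) holds for the estimator of Step 2, with $\tau$ and $c$ computed from the population weights.
\end{corollary}
\textbf{Proof of Corollary 2:} Given in Appendix \ref{C}.

\section{Examples}

Take the logit link and $\pi\equiv1/2$. Let $S$ equal $-1,0,1$ with probabilities $1/4,1/2,1/4$, and put $X^\beta=X^\psi=(1,S)$ and $f=\Delta(2S^2-1)$. Thus $f=\pm\Delta$ with equal probability. If the weights are constant within each arm, the population equations reduce to an unweighted logistic fit in each arm, and the control arm gives $\beta=0$ by symmetry. The estimator converges to the population root, by Lemma \ref{root} below centred at that root.

\subsection{Balanced weights}

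Let $\psi=(\log3,0)$ and $w^d\equiv1/2$. The preliminary fit has zero slope in both arms, so $\kappa$ and the dWGLM weights are constant within arms. The fitted probability for the treated is $\{F(\log3+\Delta)+F(\log3-\Delta)\}/2$. Its logit, less $\log 3$, is the limiting error of the blip intercept:
\[
\log\frac{3+\cosh\Delta}{1+3\cosh\Delta}=-\frac{\Delta^2}{4}+O(\Delta^4).
\]
This is the familiar non-collapsibility of the odds ratio \citep{gail}. It shows that exact consistency is false and that the exponent in Corollary \ref{second} is sharp. As $\Delta\to\infty$ the error tends to $-\log3$ and erases the whole effect, so a proviso on the Taylor error is unavoidable.

\subsection{Unadjusted weights}

Now let $\psi=(0,\log3)$ and use the dWOLS weights $w\equiv1/2$ without adjustment. The limit $(s,t)$ of $\hat\psi$ solves
\[
\E\big[(1,S)^\top\{F(f+S\log3)-F(s+tS)\}\big]=0 .
\]
Differentiating implicitly at $\Delta=0$, with $F'(0)=1/4$ and $F'(\pm\log3)=3/16$, gives
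\[
s=\frac{3/16-1/4}{3/16+1/4}\,\Delta+O(\Delta^2)=-\frac{\Delta}{7}+O(\Delta^2).
\]
The error is now of first order. Constant weights satisfy \eqref{bal} with $\psi^*=0$, so Corollary \ref{second} would fail if $\theta^*$ were arbitrary.

\section{Conclusion and Discussion}

The balancing criterion says that treatment behaves like a fair coin under the weights $w\kappa$. A residual orthogonal to the main effects is then orthogonal to their interactions with treatment, and only the Taylor error is left in the estimating function.

Like the theorem of JWT, our results concern a single decision stage and the equations \eqref{ee}. These are the weighted likelihood equations for the logit link. For other links the likelihood equations carry an extra factor, and we make no claim about them. Nor do we study how errors propagate through the pseudo-outcomes of a multi-stage analysis, for which the explicit bound in Theorem \ref{main} may be a useful starting point.

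\renewcommand\refname{Bibliography}
\appendix

\section{Proof of Theorem 1: Balancing property}\label{A}

\textbf{Part (i).} Criterion \eqref{bal} says that $\E[w\kappa A\mid X]=\frac12\E[w\kappa\mid X]$. Since $r$ is a function of $X$, equation \eqref{ls} and (A1) give
\[
\E[w\kappa\,r\,AX^\psi]=\tfrac12\,\E[w\kappa\,rX^\psi]=0 .
\]
Together with \eqref{ls}, this is $\E[w\kappa\,rZ]=0$. Hence
\[
\E[U_n(\theta^\circ)]=\E\big[wZ\{F(\eta)-F(\eta-r)\}\big]=\E[wZ(\kappa r+T)]=\E[wZT].
\]

\noindent\textbf{Part (ii).} We use the fact that a monotone estimating function has a zero near any point where it is small. In the lemma, $\M$ stands for either $\E_n$ or $\E$.

\begin{lemma}\label{root}
Let $U(\theta)=\M[vZ\{Y-F(\theta^\top Z)\}]$, where $v\ge0$ and $\M[v|Z|(1+|Z|)]<\infty$. Suppose that $0\le k_0\le F'(\theta^\top Z)$ for all $\theta$ in the ball $|\theta-\theta_0|\le\rho$, and that $\lmin(\M[vk_0ZZ^\top])\ge c_0>0$. If $|U(\theta_0)|<c_0\rho$, then $U$ has exactly one zero, and it lies within $|U(\theta_0)|/c_0$ of $\theta_0$.
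\end{lemma}

\noindent\emph{Proof.} For $|u|\le\rho$, the mean value theorem gives
\begin{equation}\label{mono}
u^\top U(\theta_0+u)\le u^\top U(\theta_0)-\M[vk_0(u^\top Z)^2]\le|u|\,\big(|U(\theta_0)|-c_0|u|\big).
\end{equation}
Now $U$ is the gradient of $\ell(\theta)=\M\big[v\int_0^{\theta^\top Z}\{Y-F(t)\}\,dt\big]$. By \eqref{mono}, the outward derivative of $\ell$ is negative on the boundary of the ball. Its maximum over the ball is therefore attained at an interior point $\theta_0+u$, where $U=0$, and there \eqref{mono} gives $|u|\le|U(\theta_0)|/c_0$. There is no other zero: $F$ is strictly increasing and $\M[vZZ^\top]$ is nonsingular, so $\ell$ is strictly concave. \done

\medskip
By part (i) and the strong law of large numbers, almost surely
\[
|U_n(\theta^\circ)|\to\tau,\qquad c_n:=\lmin(\E_n[wkZZ^\top])\to c .
\]
Since $\tau<c\rho$, Lemma \ref{root} applies to $U_n$ with centre $\theta^\circ$ for all large $n$. Thus $\hat\theta$ exists and is unique, and
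\[
|\hat\psi-\psi|\le|\hat\theta-\theta^\circ|\le|U_n(\theta^\circ)|/c_n\longrightarrow\tau/c .
\]
This proves the theorem. \done

\section{Proof of Corollary 1: Second-order error}\label{B}

Implied constants depend only on the choices fixed in the corollary and on $F$, and $\Delta_0$ is taken small in terms of them. Put
\[
\theta_0=(b,\psi),\quad e=f-b^\top X^\beta,\quad k_0=\min_{|\theta|\le K+2}F'(\theta^\top Z),\quad c_0=\lmin(\E[\underline w\,k_0ZZ^\top])>0 .
\]
Then $\eta=\theta_0^\top Z+e$, and $\E[\overline w|Z||e|]=O(\Delta)$ by H\"older's inequality.

At $\theta_0$, the estimating function in \eqref{pilot} equals $\E[w^dZ\{F(\eta)-F(\eta-e)\}]=O(\Delta)$. Lemma \ref{root}, with $\M=\E$ and radius $1$, gives $\theta^*-\theta_0=O(\Delta)$ and $|\theta^*|\le K+1$. Hence $\kappa\ge k_0$. By \eqref{ls},
\[
\E[w\kappa X^\beta X^{\beta\top}](\beta^\circ-b)=\E[w\kappa X^\beta e]=O(\Delta).
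\]
The matrix on the left has eigenvalues at least $c_0$, so $\theta^\circ-\theta_0=O(\Delta)$ as well. It follows that $\|r\|$ and $\|\eta-\eta^*\|$ are both $O(\Delta)$. By \eqref{quad} and H\"older's inequality,
\[
\tau\le L\,\|Z\|\,\|r\|\,\big(\|r\|+\|\eta-\eta^*\|\big)=O(\Delta^2).
\]
Take $\rho=1$. Since $|\theta^\circ|\le K+1$, we have $c\ge c_0$, and Theorem \ref{main}(ii) gives the result. \done

\medskip
\noindent\emph{Remark.} The bound $|\theta^*|\le K+1$ was derived from $w^d$ alone. It bounds $\kappa(1-A,X)$ below by a positive function that does not depend on $f$. The dWGLM weights of Section 2.3 therefore have the envelopes required in the corollary, with $\overline w$ constant.

\section{Proof of Corollary 2: Estimated weights}\label{C}

The weights in each step have the form $v_{\hat\gamma}(A,X)$, where $v_\gamma$ is uniformly bounded and continuous in a finite-dimensional parameter $\gamma$. Suppose that $\hat\gamma\to\gamma$ almost surely. For any integrable function $V$ of $(X,A,Y)$ and any integer $j\ge1$, the strong law gives
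\[
\limsup_n\E_n\big[|v_{\hat\gamma}-v_\gamma||V|\big]\le\E\Big[\sup_{|\gamma'-\gamma|\le1/j}|v_{\gamma'}-v_\gamma|\,|V|\Big]
\]
almost surely. The right side tends to $0$ as $j\to\infty$, by dominated convergence. So the two sample averages that enter Lemma \ref{root} have the same limits with estimated weights as with population weights.

For Step 1, take $\gamma=\alpha$ and centre the lemma at $\theta^*$. The estimating function there tends to $0$ by \eqref{pilot}, so $\hat\theta^{old}\to\theta^*$ almost surely. For Step 2, take $\gamma=(\alpha,\theta^*)$. The last paragraph of Appendix \ref{A} then applies unchanged. \done

\end{document}
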